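\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\spl}{SPLiT\xspace}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\begin{flushleft}
{\Large\bf Linking Decisions in Dominant Strategies: Combinatorial and Correlated Valuations without Payments in Thick Markets}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Linking many copies of an allocation problem can replace payments in Bayesian equilibrium. We show that in thick markets it can also do so in dominant strategies. There are $n$ risk-neutral players, who report on $r\ge n^3$ independent rounds at once. In each round at most $k$ players are served, each with one of $b$ options (goods or bundles), under any anonymous feasibility constraint with free disposal. Valuations lie in $[0,1]$ and have a known prior. The market is $M$-thick if the players form exchangeable classes of size at least $M$, with arbitrary correlation, or if they are independent and the reciprocal of each player's best rank has mean at most $1/M$. We construct a randomized mechanism without payments that is exactly strategy-proof and whose expected welfare per round is within $O\big(k^2\ln(nb+1)\,(b^3/M)^{1/22}\big)$ of the first best. With exchangeable classes, the utilities of any allocation rule that treats classmates alike can be attained up to a total shortfall of the same order. We also prove two limits, for one good and any number of rounds. With uniform values, every strategy-proof mechanism loses at least $4^{-n}/(324n)$. Moreover, for each $n$ there is an i.i.d.\ prior under which the utilities that a strategy-proof mechanism guarantees to honest players against cheaters fall short of the first best by an absolute constant in total.

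\section*{Introduction}

When payments are not available, a mechanism can still charge a player in one round by giving her less in another. Jackson and Sonnenschein~\cite{js} showed that linking decisions in this way asymptotically implements every ex ante efficient rule in Bayesian equilibrium. Christoforou, Fern\'andez Anta and Santos~\cite{fedor} built on this idea in their FEDoR mechanism, which they offer as a payment-free alternative to the Vickrey--Clarke--Groves (VCG) auction. FEDoR is efficient, truthful and fair, and the utility of a player does not depend on whether the others cheat. Its analysis assumes a perfect goodness of fit test, independent players and a single value per player and round. Its truthfulness holds on average, against opponents who do not know the player's values. Correlated players and separate values for separate goods are left open in~\cite{fedor}.

VCG needs none of these assumptions. It accepts arbitrary valuations of bundles, and honesty is optimal whatever a player knows about the other reports. We ask whether linking can provide the same incentive guarantee without money. We follow the timing of~\cite{js}, in which all rounds are reported together, and we allow lotteries and unassigned goods. The answer is positive in thick markets, up to a vanishing loss of welfare. It is negative for every fixed number of players. It is also negative in markets of any size if honest players must be protected as they are in FEDoR.

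\paragraph{Non-trivial motivating example}
A search engine distributes the slots of a long list of queries. An advertiser may value each slot differently, or may want two adjacent slots, and values move together with the quality of the query. There are many advertisers, but each query has only a handful of serious contenders. Each good is therefore in unit supply, and its price is set by one or two players.

A natural attempt is to run VCG with tokens, and to let the mechanism spend each player's budget in her best interest at the prices set by the others. This is strategy-proof, but it is not feasible. Suppose that two advertisers want almost the same queries. Each can find her usual purchases too expensive and be left with spare tokens. Tokens then become cheap for both, and both buy the same slot. Testing the reports does not settle the matter. A test that affects a player must ignore her own report, and once either advertiser is removed the market looks normal.

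Our mechanism, \spl (Strategy-Proof Linking with Tokens), makes it profitable for the players to resolve this conflict. A player with broad interests can spend spare tokens on a small chance of being served in every round, which keeps her tokens valuable. A player with narrow interests can \emph{yield} to one rival. She then withdraws from the rounds in which that rival is a contender, and receives a small chance of being served in all of them. She accepts this offer whenever her overlap with the rival is large enough to matter.

\paragraph{Previous and Related Work}
Most work on linking and artificial currencies concerns exact or approximate Bayesian incentives~\cite{js,bjk,gcr,gbi,bgs,bj}. In particular, Gorokh, Banerjee and Iyer~\cite{gbi} turn mechanisms with money into approximately Bayesian incentive compatible ones without money. Cs\'oka~\cite{csoka} gives payment-free mechanisms that guarantee utility to honest players against collusion, without requiring strategy-proofness.

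The closest work is that of Halpern, Psomas and Zhang~\cite{hpz}, who study dominant strategies for many goods with i.i.d.\ additive values. Their serial dictatorships with quotas obtain about $0.745$ of the optimal welfare. For two players and deterministic mechanisms that assign all goods, they show that the best ratio is $(2+\sqrt2)/4$. Garg, Narayan and Shen~\cite{gns} give a mechanism that is truthful in expectation and envy-free with high probability. Our mechanism uses lotteries and has an additive error, so our results do not contain those of~\cite{hpz}. In exchange it covers bundles and correlated or non-identical players. For fixed $k$ and $b$ and exchangeable players, its welfare ratio tends to $1$ with $n$ whenever the optimal welfare per round stays away from zero. Large-market results with exact incentives such as~\cite{km,hashimoto,nguyen} rely on a large supply of each good, which we do not have.

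Several ingredients are borrowed. The smoothed welfare maximizer is the exponential mechanism of McSherry and Talwar~\cite{mt}, and its entropy payments are due to Huang and Kannan~\cite{hk}. Scaling down an allocation in place of a payment comes from Cole, Gkatzelis and Goel~\cite{cgg}. Our flat fee is a token version of the one in~\cite{fedor}. The reward for yielding resembles the side bets of Cr\'emer and McLean~\cite{cm}, although here its purpose is feasibility. Our impossibility proofs adapt the obstruction to budget balance of Green and Laffont~\cite{gl}; see Miller~\cite{miller} for a related obstruction in repeated games.

\paragraph{Contributions}
The first two results assume a known $M$-thick prior, values in $[0,1]$ and $r\ge n^3$. The last two concern one good and hold for every $r$.
\begin{itemize}
\item \spl is exactly strategy-proof and nearly socially efficient (Theorems~\ref{t:eff} and~\ref{t:truth}). The bound is uniform over thick priors, including those in which a round has only a few contenders.
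\item With exchangeable classes, the utilities of any rule that treats classmates alike can be nearly attained by a fair and strategy-proof mechanism (Theorem~\ref{t:fair}). This is a dominant-strategy counterpart of the theorem of~\cite{js} for these markets.
\item For no fixed $n\ge2$ does linking approach efficiency in dominant strategies under uniform values (Theorem~\ref{t:fixed}).
\item Protection against cheaters costs a strategy-proof mechanism a constant amount of welfare, on i.i.d.\ priors for which the loss of \spl vanishes as $n$ grows (Theorem~\ref{t:protect}).
\end{itemize}

The Analysis section contains the model, the mechanism and its proofs. It is followed by the impossibility results and a discussion.

\section*{Analysis}
\subsection*{Model}

\begin{defn}[Setting]
There are $n\ge2$ risk-neutral players, $r$ rounds and a set $X$ of $b$ options. The symbol $0$ stands for receiving nothing. The outcomes of a round form a set $\D\subseteq(X\cup\{0\})^n$ such that:
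\begin{enumerate}
\item In every outcome at most $k$ players are served, that is, have a nonzero entry.
\item $\D$ is closed under permuting the players and under replacing an entry by $0$.
\item Every option occurs in some outcome.
\end{enumerate}
The type of player $i$ in a round is a vector $\theta_i\in[0,1]^X$, and $\theta_i(0)=0$. The type profiles of the rounds are independent draws from a known prior $\pi$.
\end{defn}

In FEDoR the options are $k$ slots, and $\theta_i(x)$ is a private number times the weight of slot $x$. If the options are the nonempty bundles of $k$ goods, we obtain a combinatorial auction in which any complementarities are allowed.

We write $\av{\cdot}$ for the average over the rounds, and usually omit the round index $t$. A mechanism receives $r$ types from each player and draws an outcome $d$ for each round. The utility of player $i$ is $\av{\theta_i(d_i)}$. The first best is $W(\pi)=\E\max_{d\in\D}\sum_i\theta_i(d_i)\le k$. We look for the following properties.
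\begin{itemize}
\item \emph{Social efficiency up to $\varepsilon$.} If all players are honest, the sum of their expected utilities is at least $W(\pi)-\varepsilon$.
\item \emph{Truthfulness (strategy-proofness).} For all types of a player and all reports of the others, honest reporting maximizes her expected utility. The expectation is only over the randomness of the mechanism.
\item \emph{Fairness} within a class of players. If all players are honest, the members of the class receive each option with the same probability in each round.
\end{itemize}

In each round, sort the players by decreasing value for each option. Ties are broken by independent uniform numbers, one per player and round, drawn by the mechanism. Let $h_i$ be the reciprocal of the best position of player $i$ in these $b$ lists. A superscript $-j$ means that a quantity is computed with player $j$ deleted. We have
\begin{equation}\label{e:h}
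h_i\le h_i^{-j}\le 2h_i,\qquad 1\le\sum_i h_i\le b(1+\ln n).
\end{equation}

\begin{defn}[Thick market]
The prior is \emph{$M$-thick} if one of the following holds.
\begin{enumerate}
\item \emph{Exchangeable classes.} The players are partitioned into classes of size at least $M$, and $\pi$ is invariant under permutations within classes.
\item \emph{Independent players.} The players' types are independent and $\E h_i\le 1/M$ for every $i$.
\end{enumerate}
\end{defn}

In both cases $M\le n$. Throughout the Analysis section, $\pi$ is $M$-thick, $r\ge n^3$, and
\begin{equation}\label{e:eps}
\varepsilon=C\,k^2\ln(nb+1)\,(b^3/M)^{1/22},
\end{equation}
where $C$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

\subsection*{The \spl Mechanism}

Put $a=\lfloor (M/b^3)^{1/22}\rfloor$ and $m=a^7$, and let $a_0$ be a large absolute constant. If $a<\max\{a_0,k\ln(nb+1)\}$, then $\varepsilon\ge k$ and the mechanism may assign nothing. So we assume
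\begin{equation}\label{e:par}
a\ge a_0,\qquad a\ge k\ln(nb+1),\qquad n\ge M\ge b^3a^{22},\qquad r\ge a^{22}n^2.
\end{equation}
In particular $k$, $\ln n$ and $\ln|\D|$ are at most $a$, since $|\D|\le(nb+1)^k$.

\paragraph{The logit rule}
The logit rule of a round draws $d\in\D$ with probability proportional to $\exp(a^2\sum_i\theta_i(d_i))$. Let $y_j[\varphi]$ be the law of $d_j$ when $\theta_j$ is replaced by $\varphi\in\mathbb{R}^X$, with $\varphi(0)=0$. Put $y_j=y_j[\theta_j]$ and $y_j^0=y_j[0]$. Then
\[
y_j[\varphi](x)\ \propto\ y_j^0(x)\,e^{a^2\varphi(x)},
\]
and $y_j^0$ has full support and does not depend on $\theta_j$. For a lottery $y$ on $X\cup\{0\}$, write $|y|=1-y(0)$ and define its price as $c_j(y)=a^{-2}\,\KL(y\,\|\,y_j^0)\ge0$, where $\KL$ is the relative entropy. By the Gibbs variational principle, $y_j[\varphi]$ is the unique maximizer of $\varphi\cdot y-c_j(y)$. The value and the surplus of $j$ are
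\begin{equation}\label{e:vs}
V_j=\theta_j\cdot y_j,\qquad
\sigma_j=V_j-c_j(y_j)=a^{-2}\ln\sum_{x\in X\cup\{0\}}y^0_j(x)e^{a^2\theta_j(x)}=\int_0^1\theta_j\cdot y_j[u\theta_j]\,du .
\end{equation}
With $\bar\theta_j=\max_x\theta_j(x)$, we have $0\le\sigma_j\le V_j\le\min\{\bar\theta_j,|y_j|\}$.

\paragraph{Specialists and rivals}
Let $A_j=\E\bar\theta_j$. Player $j$ is a \emph{specialist} if $A_j<a\,\E V_j$. This label is fixed by the prior and does not change when players are deleted. In a given round:
\begin{itemize}
\item Player $j$ is \emph{keen} if she is a specialist and $\bar\theta_j\ge a^{-3}$.
\item The round is \emph{open} for $j$ if at most $m$ other players are keen.
\item Player $l\ne j$ is a \emph{rival} of $j$ if two conditions hold: at most $m$ players other than $j$ and $l$ are keen; and $l$ is keen or $h_l^{-j}\ge1/m$. The set of these rounds is $T_{jl}$.
\end{itemize}
Neither the rounds open for $j$ nor the sets $T_{jl}$ depend on the report of $j$. Let $T_l$ be the set of rounds with at most $m+3$ keen players in which $l$ is keen or $h_l\ge1/(m+2)$. For distinct $i,j,l$,
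\begin{equation}\label{e:T}
T_{jl}\subseteq T_{jl}^{-i}\subseteq T_l .
\end{equation}

Let $\tilde V_j$ and $\tilde\sigma_j$ equal $V_j$ and $\sigma_j$ in rounds open for $j$, and zero in the other rounds. Let $g_j=h_j+\bar\theta_j$ for a specialist, and $g_j=h_j$ otherwise. From the prior we compute
\[
U_j=\E\tilde V_j,\qquad S_j=\E\tilde\sigma_j,\qquad \delta_j=\max_{l\ne j}\E[g_j\one_{T_l}] .
\]
Note that $S_j\le U_j\le A_j$. Player $j$ is \emph{admitted} if $U_j\ge\max\{4a^9\delta_j,\,1/(an)\}$.

\paragraph{The test}
An admitted player $i$ is \emph{cleared} if the reports of the others satisfy, for every admitted $j\ne i$ and every $l\ne i,j$,
\begin{gather}
|\av{\tilde V_j^{-i}}-U_j|\le a^{-5}U_j,\qquad
|\av{\tilde\sigma_j^{-i}}-S_j|\le a^{-5}U_j,\qquad
|\av{\bar\theta_j}-A_j|\le a^{-5}A_j,\label{e:t1}\\
\av{g_j^{-i}\,\one_{T_{jl}^{-i}}}\le a^{-9}U_j.\label{e:t2}
\end{gather}
Players who are not cleared receive nothing.

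\paragraph{The menu}
A cleared player $j$ has $B_j=(1-1/a)U_j$ tokens. A \emph{plan} consists of numbers $s\in[0,1]$ and $q\ge0$ and, for each round $t$, a number $s_t\in[0,s]$ and a lottery $p_t$ on $X\cup\{0\}$. We require $s_t=0$ in rounds that are not open for $j$. In round $t$ the plan gives her a \emph{main share} $s_tp_t(x)$ of each option $x\in X$, and a \emph{side share} $q$ of one option of her choice. Her menu contains the plans that satisfy
\begin{gather}
sS_j+\av{s_t\,c_j(p_t)}+qP_j\le B_j,\qquad\text{where }P_j=(1+a^{-3})\max\{A_j,aU_j\},\label{e:budget}\\
\av{s_t\,|p_t|\,\one_{T_{jl}}}\le a^{-7}U_j\qquad\text{for all }l\ne j.\label{e:cap}
\end{gather}
Thus $S_j$ is a flat participation fee, and $q\le1/a$. A specialist may also \emph{yield} to one other player $l$. In that case her budget in~\eqref{e:budget} is $(1-a^{-7})B_j$, she must take $s_t=0$ on $T_{jl}$, and her side share on $T_{jl}$ is $q+1/a$.

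The \emph{worth} of a plan is the average over the rounds of the reported value of its shares. The menu is compact. The mechanism selects for each cleared player, by a fixed measurable rule, an element of her menu of greatest worth. It then multiplies all shares by the constant $\gamma=1/(1+20/a)$ and draws outcomes with exactly these marginal probabilities. Lemma~\ref{l:feas} shows that this is always possible. Algorithm~1 summarizes the steps.

\subsection*{Formal Analysis}

We first show that the mechanism is feasible, and then prove social efficiency, truthfulness and fairness. Lemmas~\ref{l:logit}--\ref{l:feas} hold for all reports and all tie-breaking numbers. The first says that a player who is far from the top of every list hardly matters.

\begin{lemma}\label{l:logit}
(a) In every round, $|y_j|\le2kh_j$, $|y_j^{-i}|\le2kh_j^{-i}$ and $|y_j^0|\le2k/n$.

(b) In a round outside $T_{ji}$, the numbers $\tilde V_j^{-i}$ and $\tilde\sigma_j^{-i}$ lie within a factor $(1-2a^{-6})^{\pm1}$ of $\tilde V_j$ and $\tilde\sigma_j$, respectively.
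\end{lemma}

\begin{proof}
(a) Let $R=1/h_j$, and take an outcome $d$ with $d_j=x\ne0$. At least $R-1$ players precede $j$ in the list of $x$, and at least $R-k$ of them are unserved. Exchanging $j$ with such a player $l$ gives an outcome $d'$ that serves $l$ and is at least as likely as $d$. The map $(d,l)\mapsto(d',l)$ is injective. So $(R-k)|y_j|$ is at most the expected number of players served, which is at most $k$. This gives $|y_j|\le2k/R$ for $R\ge2k$, and the bound is trivial for $R<2k$. The same argument applies without player $i$. For $y_j^0$ it applies with $R=n$, since a player with zero values can be placed last in every list.

(b) If more than $m$ players other than $i$ and $j$ are keen, all four numbers are zero. Otherwise $i$ is not keen and $h_i^{-j}<1/m$, and the round is open for $j$ both with and without $i$. For $x\in X\cup\{0\}$ put
\[
Z(x)=\sum_{d:\,d_j=x}\exp\Big(a^2\sum_{l\ne j}\theta_l(d_l)\Big),
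\]
so that $y_j[\varphi](x)\propto Z(x)e^{a^2\varphi(x)}$. Deleting $i$ multiplies $Z(x)$ by $\Pr(d_i=0\mid d_j=x)$. Given $d_j=x$, the other players follow a logit rule on a set of outcomes that is closed under permuting them. By the argument of (a), this probability is at least $1-2kh_i^{-j}\ge1-2a^{-6}$. Hence every $y_j[\varphi](x)$ changes by a factor within $(1-2a^{-6})^{\pm1}$. The claim follows from~\eqref{e:vs}.
\end{proof}

The next lemma is the central step. A cleared player $i$ has checked everything about $j$ except the overlap between $j$ and herself. The menu takes care of that overlap.

\begin{lemma}\label{l:choice}
Let $i$ and $j$ be distinct cleared players. The plan selected for $j$ has one of two forms.
\begin{enumerate}
\item[(A)] She does not yield, her plan is worth at least $(1-2/a)U_j$, and $s_tp_t(x)\le e^{6/a}y_j(x)$ in every round and for every $x\in X$.
\item[(B)] She yields to $i$, and $s_t|p_t|\le 2e^2k/n$ in every round in which she is not keen.
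\end{enumerate}
If a third player is cleared, then (A) holds and $q=0$.
\end{lemma}

\begin{proof}
We drop the subscript $j$ from $U_j,S_j,B_j$. Let $\rho=\av{\bar\theta_j}/P_j$ be the worth of one token spent on side shares. By~\eqref{e:t1} and $U\le A_j$,
\begin{equation}\label{e:rho}
\frac1{2a}\le\rho\le1-\frac{a^{-3}}2 .
\end{equation}
If $j$ is not a specialist, then $A_j\ge aU$ and so $\rho\ge1-2a^{-3}$.

\emph{Step 1: the form of an optimal plan.} Fix the decision whether and to whom $j$ yields. In the variables $s$, $q$ and $s_tp_t$, maximizing the worth is a convex program. The zero plan satisfies~\eqref{e:budget} and~\eqref{e:cap} strictly. Hence these constraints have nonnegative Lagrange multipliers. The selected plan maximizes the Lagrangian over all plans, and the maximum equals its worth. Let $\lambda$ be the multiplier of~\eqref{e:budget}. Maximizing over $q\ge0$ shows that $\lambda\ge\rho$, and that $q=0$ if $\lambda>\rho$.

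If $s_t>0$, then $p_t$ maximizes $\theta_j\cdot p-\lambda c_j(p)-f_t|p|$, where $f_t\ge0$ is the sum of the multipliers of the constraints~\eqref{e:cap} with $t\in T_{jl}$. So $p_t=y_j[(\theta_j-f_t)/\lambda]$. Subtracting the same amount from the values of all options lowers the probability of each of them. Therefore
\begin{equation}\label{e:dom}
s_tp_t(x)\le y_j[\theta_j/\lambda](x)\qquad(x\in X).
\end{equation}
If $\bar\theta_j<a^{-3}$, then $a^2\theta_j(x)/\lambda\le2$ by~\eqref{e:rho}, so $s_t|p_t|\le e^2|y_j^0|\le2e^2k/n$. Only specialists yield, so this proves the bound in (B). If $|\lambda-1|\le2a^{-3}$, then replacing $\theta_j$ by $\theta_j/\lambda$ changes each exponent by at most $3/a$, and~\eqref{e:dom} gives the bound on the shares in (A).

\emph{Step 2: $j$ does not yield to any $l\ne i$.} By~\eqref{e:T} and~\eqref{e:t2}, the extra side share for yielding to $l$ is worth $a^{-1}\av{\bar\theta_j\one_{T_{jl}}}\le a^{-10}U$. She could keep the same plan without yielding and spend the released $a^{-7}B$ tokens on $q$. By~\eqref{e:rho} this is worth at least $a^{-8}U/4$, which is more. If a third player is cleared, that player's test excludes yielding to $i$ in the same way.

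It remains to treat the case in which $j$ does not yield. Let $w$ be the worth of her plan.

\emph{Step 3: an upper bound on $\lambda$.} By~\eqref{e:budget} and $\rho\le1$,
\[
w\le B-sS+\av{s_t(\theta_j\cdot p_t-c_j(p_t))}.
\]
The rounds in $T_{ji}$ contribute at most $a^{-7}U$ to the last average, by~\eqref{e:cap}. In any other round the term is at most $s\tilde\sigma_j\le s(1+4a^{-6})\tilde\sigma_j^{-i}$, by Lemma~\ref{l:logit}(b). With~\eqref{e:t1} and $S\le U$ we get
\begin{equation}\label{e:w}
w\le B+2a^{-5}U\le U .
\end{equation}
Evaluating the Lagrangian at the zero plan gives $w\ge\lambda B$. Hence $\lambda\le1+4a^{-5}$. It follows that all of (A) holds as soon as $\lambda\ge1-2a^{-3}$. If $j$ is not a specialist, this is implied by $\lambda\ge\rho$. So we may assume that $j$ is a specialist or that a third player is cleared.

\emph{Step 4: the overlap with $i$ is small.} We claim that
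\begin{equation}\label{e:over}
\av{\tilde V_j^{-i}\one_{T_{ji}}}\le a^{-5}U .
\end{equation}
If a third player $i'$ is cleared, then $\tilde V_j^{-i}\le2kh_j^{-i}\le4kh_j^{-i'}$ by Lemma~\ref{l:logit}(a) and~\eqref{e:h}. The test~\eqref{e:t2} of $i'$ then bounds the left side by $4ka^{-9}U$.

Now let $j$ be a specialist, and suppose that~\eqref{e:over} fails. Then $\av{\bar\theta_j\one_{T_{ji}}}>a^{-5}U$. Let her set $s_t=0$ on $T_{ji}$, multiply $s$, $q$ and all $s_t$ by $1-a^{-7}$, and yield to $i$. The new plan is in her menu. By~\eqref{e:cap} and~\eqref{e:w} she loses at most $2a^{-7}U$, while the extra side share is worth more than $a^{-6}U$. This contradicts optimality.

\emph{Step 5: a lower bound on $\lambda$.} Consider the plan with $s=1$, $q=0$ and $p_t=y_j$, in which $s_t=1$ in the open rounds outside $T_{ji}$ and $s_t=0$ elsewhere. It satisfies~\eqref{e:cap}: for $l=i$ the left side is zero, and for $l\neq i$ it is at most $2k\av{h_j\one_{T_{jl}}}\le2ka^{-9}U$. By Lemma~\ref{l:logit}(b), \eqref{e:t1}, \eqref{e:over} and $\tilde\sigma_j^{-i}\le\tilde V_j^{-i}$,
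\[
\av{\tilde V_j(1-\one_{T_{ji}})}=U+O(a^{-5}U),\qquad
\av{\tilde\sigma_j(1-\one_{T_{ji}})}=S+O(a^{-5}U).
\]
Since $c_j(y_j)=V_j-\sigma_j$, both the worth of this plan and its cost in~\eqref{e:budget} are $U+O(a^{-5}U)$. Evaluating the Lagrangian at this plan, and using $\lambda\le2$, gives
\[
w\ge U+\lambda(B-U)-O(a^{-5}U)=B+(1-\lambda)U/a-O(a^{-5}U).
\]
Together with~\eqref{e:w} this yields $\lambda\ge1-O(a^{-4})$. So (A) holds. Moreover $\lambda>\rho$ by~\eqref{e:rho}, and hence $q=0$.
\end{proof}

\begin{lemma}[Feasibility]\label{l:feas}
In every round, the selected shares multiplied by $\gamma$ are the marginals of a lottery over $\D$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of arrays $(\Pr(d_i=x))_{i,\,x\in X}$ of lotteries over $\D$. It is convex and contains every nonnegative array with sum at most $1$. It is also closed under decreasing entries, because an option can be withheld at random after the draw. For a nonnegative array $z$, let $\|z\|$ be the least $u\geq0$ with $z\in u\mathcal P$. This quantity is monotone, subadditive, and at most the sum of the entries. The array $(y_i(x))$ lies in $\mathcal P$. We show that the array $z$ of selected shares has $\|z\|\le1+20/a$.

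If at most one player is cleared, the entries sum to at most $1+2/a$. If at least three are cleared, Lemma~\ref{l:choice} shows that there are no side shares and that $\|z\|\le e^{6/a}$.

Suppose that exactly two players $i,j$ are cleared. Their side shares sum to at most $4/a$. If both are in case (A), then $\|z\|\le e^{6/a}+4/a$. Otherwise one of them, say $j$, yields to the other. If $j$ has no main share in the round, then $\|z\|\le1+4/a$. If she has one, the round is open for $j$ and lies outside $T_{ji}$. So $i$ is not keen and $h_i<1/m$. The main shares of $i$ then sum to at most $2e^{6/a}k/m$ in case (A), and to at most $2e^2k/n$ in case (B). Both bounds are below $1/a$, so $\|z\|\le1+5/a$.
\end{proof}

We now use thickness to show that the admitted players account for almost all the welfare.

\begin{lemma}\label{l:adm}
$\sum_{j\text{ admitted}}U_j\ge W(\pi)-4/a$.
\end{lemma}

\begin{proof}
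The logit rule maximizes expected welfare plus $a^{-2}$ times entropy. Hence
\[
\sum_j\E V_j\ge W(\pi)-a^{-2}\ln|\D|\ge W(\pi)-1/a .
\]
The sum of $A_j$ over the specialists is at most $ak$, so the expected number of keen players is at most $a^4k$. More than $m$ players are therefore keen with probability at most $k/a^3$. Such a round has welfare at most $k$, so $\sum_jU_j\ge W(\pi)-2/a$.

The players who are not admitted contribute at most $4a^9\sum_j\delta_j+1/a$ to this sum. It thus suffices to prove $\sum_j\delta_j=O(a^{-11})$. By~\eqref{e:h},
\begin{equation}\label{e:g}
\sum_j\E g_j\le b(1+\ln n)+ak=O(ba^2).
\end{equation}

\emph{Exchangeable classes.} A round lies in at most $b(m+2)+m+3=O(ba^7)$ of the sets $T_l$. The expectation $\E[g_j\one_{T_l}]$ is the same for all players $l\ne j$ of one class, and there are at least $M-1$ of them. So $\delta_j=O(ba^7/M)\,\E g_j$. By~\eqref{e:g} and~\eqref{e:par}, $\sum_j\delta_j=O(b^2a^9/M)=O(a^{-13})$.

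\emph{Independent players.} Fix $j\ne l$, and regard the tie-breaking numbers as part of the types. Let $N_{jx}$ count the players other than $j,l$ who precede $j$ in the list of $x$, and define $N_{lx}$ likewise. Given the types of $j$ and $l$, the count $N_{jx}$ is a sum of independent Bernoulli variables. Its conditional mean $\mu_{jx}$ depends only on the type of $j$. Any such sum $N$ with mean $\mu$ satisfies
\[
\E\frac1{(1+N)^2}\le2\int_0^1u\,\E(1-u)^N\,du\le2\int_0^1ue^{-\mu u}\,du\le\min\Big\{1,\frac2{\mu^2}\Big\}\le\frac6{(1+\mu)^2}.
\]
We have $h_j\le\sum_x1/(1+N_{jx})$. Jensen's inequality gives $\E[1/(1+\mu_{jx})]\le\E h_j^{-l}\le2\E h_j$. By the conditional Cauchy--Schwarz inequality,
\[
\E[h_jh_l]\le6\sum_{x,x'}\E\frac1{1+\mu_{jx}}\;\E\frac1{1+\mu_{lx'}}\le24b^2\,\E h_j\,\E h_l .
\]
Also $\E[h_j\bar\theta_l]\le A_l\,\E h_j^{-l}\le2A_l\,\E h_j$ and $\E[\bar\theta_j\bar\theta_l]=A_jA_l$. Hence $\E[g_jg_l]\le24b^2\,\E g_j\,\E g_l$. Finally, $\one_{T_l}\le(m+2)g_l$, and Lemma~\ref{l:logit}(a) gives $\E g_l\le\E h_l+a\E V_l\le(1+2ak)/M$. With~\eqref{e:g} we obtain $\sum_j\delta_j=O(b^3a^{11}/M)=O(a^{-11})$.
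\end{proof}

\begin{theorem}[Social efficiency]\label{t:eff}
If $\pi$ is $M$-thick and $r\ge n^3$, then \spl is socially efficient up to the quantity $\varepsilon$ in~\eqref{e:eps}.
\end{theorem}

\begin{proof}
In both kinds of thick market, $U_j\le2k\,\E h_j\le2kb(1+\ln n)/M\le1/(2a)$. If fewer than three players are admitted, Lemma~\ref{l:adm} gives $W(\pi)\le5/a$ and we are done. Assume that at least three are admitted and that all players are honest.

Let $j$ be admitted and $i\ne j$. On $T_{ji}\subseteq T_i$, the four numbers in Lemma~\ref{l:logit}(b) lie in $[0,4kh_j]$. Using that lemma outside $T_{ji}$, we get
\[
|\E\tilde V_j^{-i}-U_j|,\ |\E\tilde\sigma_j^{-i}-S_j|\ \le\ 4a^{-6}U_j+4k\delta_j\ \le\ a^{-5}U_j/2 .
\]
By~\eqref{e:h} and~\eqref{e:T}, the left side of~\eqref{e:t2} has mean at most $2\delta_j\le a^{-9}U_j/2$. So a test can fail only if one of at most $4n^3$ averages is at distance at least $a^{-10}/(2n)$ from its mean. Each is an average of $r$ independent variables in $[0,2]$. By Hoeffding's inequality and~\eqref{e:par}, this has probability at most $8n^3e^{-a^2/8}\le1/a$.

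If no test fails, Lemma~\ref{l:choice} gives every admitted player expected utility at least $\gamma(1-2/a)U_j$. By Lemma~\ref{l:adm} and $W(\pi)\le k$, the expected welfare is at least $W(\pi)-O(k/a)\ge W(\pi)-\varepsilon$.
\end{proof}

\begin{theorem}[Truthfulness]\label{t:truth}
\spl is truthful. This holds for all types and reports in $[0,1]^X$, whether or not they lie in the support of $\pi$.
\end{theorem}

\begin{proof}
Fix the tie-breaking numbers and the reports of all players but $j$. These determine whether $j$ is cleared, and they determine her menu. If she is not cleared, she receives nothing whatever she reports. Otherwise, by Lemma~\ref{l:feas}, every report gives her exactly $\gamma$ times the shares of some element of this menu. The honest report selects an element of greatest true worth.
\end{proof}

A designer may prefer another rule to welfare maximization, for instance one that gives all players equal access. Such targets can be reached as well.

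\begin{theorem}[Fairness and arbitrary targets]\label{t:fair}
Let $\pi$ have exchangeable classes of size at least $M$, and let $r\ge n^3$. Take any rule that maps the type profile of one round to a lottery over $\D$. Suppose that its expected utilities $u_i^*$ are equal within each class. Then there is a truthful mechanism without payments, fair within each class, whose expected utilities $u_i$ under honest reporting satisfy
\[
\sum_i\max\{u_i^*-u_i,0\}\le2\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\mathcal U$ be the set of utility vectors of truthful mechanisms that are fair within each class and give equal expected utility to classmates. It is convex, since mechanisms can be mixed. Let $\alpha\in[0,1]^n$ be constant on classes. The law of the scaled types $\alpha_i\theta_i$ is again $M$-thick. Rename the players within each class uniformly at random, scale their reports, and run \spl for the scaled prior. This mechanism is truthful; the report of a player with $\alpha_i=0$ is ignored. Its utility vector $u$ lies in $\mathcal U$, and $\alpha\cdot u\ge\alpha\cdot u^*-\varepsilon$ by Theorem~\ref{t:eff}. The minimax theorem gives
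\[
\inf_{u\in\mathcal U}\sum_i\max\{u_i^*-u_i,0\}=\inf_{u\in\mathcal U}\max_\alpha\alpha\cdot(u^*-u)=\max_\alpha\inf_{u\in\mathcal U}\alpha\cdot(u^*-u)\le\varepsilon .\qedhere
\]
\end{proof}

\section*{Impossibility Results}

\spl needs many players, and an honest player can lose her allocation when others misreport. We show that no truthful mechanism can approach efficiency in general while dispensing with either feature.

In this section there is one good per round, so a type is a number in $[0,1]$. Fix any $r$ and any truthful mechanism without payments. Let $z_j$ be the probability that $j$ receives the good in a round, given all reports. For a law $\nu$ of the profile of one round, let $u_j(\nu)$ be the expected utility of $j$ under honest reporting, and let $\ell(\nu)=W(\nu)-\sum_ju_j(\nu)$.

Fix $p\in(0,1]$. Let $F_p$ be the law of a value that is uniform on $[0,1]$ with probability $p$ and zero otherwise. Player $j$ is \emph{standard} in $\nu$ if $\theta_j$ has law $F_p$ and is independent of $\theta_{-j}$. Write $\theta^*_{-j}=\max_{i\ne j}\theta_i$, and measure the misallocation of $j$ by
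\[
\mathrm{err}_j(\nu)=\E_\nu\big\langle\one(\theta_j>0)\,\big|z_j-\one(\theta_j>\theta^*_{-j})\big|\big\rangle .
\]
The next lemma says that in a nearly efficient mechanism a player captures, to first order, all the welfare created by her correlation with the others. She can do so by applying the probability integral transformation to her values conditionally on theirs.

\begin{lemma}\label{l:pit}
(a) The sum of $\mathrm{err}_j(\nu)$ over the standard players is at most $4\sqrt{np\,\ell(\nu)}$.

(b) Let $j$ be standard in $\nu$. Let $\mu$ give $\theta_{-j}$ the same law as $\nu$, and suppose that
\[
\Pr\nolimits_\mu(\theta_j>v\mid\theta_{-j})=p\,\big(1-v+\Delta(v,\theta_{-j})\big)\qquad(0\le v\le1),
\]
where $\Delta$ is $\eta$-Lipschitz in $v$ and $\eta<1$. Then $u_j(\mu)-u_j(\nu)\ge-p\eta$, and
\[
u_j(\mu)-u_j(\nu)\ge W(\mu)-W(\nu)-\eta\,\mathrm{err}_j(\nu)-p\eta^2 .
\]
\end{lemma}

\begin{proof}
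(a) Let $\tau>0$. A standard player has $\theta_j>0$ and $|\theta_j-\theta^*_{-j}|<\tau$ with probability at most $2p\tau$. The welfare lost in a round is at least $\tau$ times the sum of $z_j$ over the players with $\theta_j\le\theta^*_{-j}-\tau$. It is also at least $\tau(1-z_j)$ if $\theta_j\ge\theta^*_{-j}+\tau$, which holds for at most one player. So the sum is at most $2np\tau+2\ell(\nu)/\tau$. Take the infimum over $\tau$.

(b) We omit the argument $\theta_{-j}$ of $\Delta$. Since $\Delta(1)=0$, we have $|\Delta|\le\eta$. In each round take an independent uniform $\xi\in(0,1)$ and put
\[
v=\min\{u\ge0:\ p(1-u+\Delta(u))\le\xi\},\qquad v'=\max\{1-\xi/p,\,0\}.
\]
Then $(v,\theta_{-j})$ has law $\mu$ and $(v',\theta_{-j})$ has law $\nu$. A player with values $v$ gains nothing by reporting $v'$. Hence
\[
u_j(\mu)\ge u_j(\nu)+\E\av{(v-v')z_j},
\]
where $z_j$ is evaluated at the reports $(v',\theta_{-j})$. If $v'=0$, then $v-v'\ge0$. If $v'>0$, then $v-v'\ge\Delta(v)$, with equality unless $v=0$. In this case $|v-v'|\le\eta$, and so $v-v'\ge\Delta(v')-\eta^2$. The event $v'>0$ has probability $p$, which gives the first bound. For the second, we replace $z_j$ by $\one(v'>\theta^*_{-j})$ in $\E\av{\one(v'>0)\Delta(v')z_j}$, at a cost of at most $\eta\,\mathrm{err}_j(\nu)$. It remains to note that
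\[
\E\big[\Delta(v')\one(v'>\theta^*_{-j})\big]=\E\int_{\theta^*_{-j}}^1p\,\Delta(u)\,du=W(\mu)-W(\nu).\qedhere
\]
\end{proof}

A correlation involves at least two players, and they cannot each capture all the welfare it creates. Both theorems below follow from this observation.

\paragraph{Presence of only honest players}
We first consider the uniform values of FEDoR.

\begin{theorem}\label{t:fixed}
Let $n\ge2$ players have independent uniform values on $[0,1]$ for one good. For every $r$, every truthful mechanism without payments has expected welfare at most $W(\pi)-4^{-n}/(324n)$.
\end{theorem}

\begin{proof}
Take $p=1$, $\nu=\pi$ and $\ell=\ell(\pi)$. Let $\psi$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1]$. For $0<\eta<1$, let $\mu$ have density $1-\eta\prod_i\psi(\theta_i)$. Any $n-1$ values are independent and uniform under $\mu$, and Lemma~\ref{l:pit}(b) applies to every player. Since $\Pr_\mu(\max_i\theta_i\le v)=v^n-\eta\min\{v,1-v\}^n$, we have $W(\mu)-W(\pi)=\eta I$ with $I=2^{-n}/(n+1)$. Summing over the players and using $\sum_ju_j(\mu)\le W(\mu)$ gives
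\[
(n-1)\eta I\le\ell+4\eta\sqrt{n\ell}+n\eta^2 .
\]
Letting $\eta$ be small shows that $\ell>0$. Taking $\eta=\sqrt{\ell/n}$ then gives $\ell\ge(n-1)^2I^2/(36n)\ge4^{-n}/(324n)$.
\end{proof}

\paragraph{Presence of dishonest players}
Let $\pi_n$ be the prior with independent values of law $F_{1/n}$. The \emph{guarantee} $G_j$ of player $j$ is the infimum, over all reports of the others, of her expected utility when her values are drawn independently from $F_{1/n}$ and she is honest. If her expected utility does not depend on the behavior of the others, as in Lemma~2 of~\cite{fedor}, then $G_j=u_j(\pi_n)$.

\begin{theorem}\label{t:protect}
For every $n\ge2$ and every $r$, the guarantees of a truthful mechanism without payments for one good satisfy $\sum_jG_j\le W(\pi_n)-10^{-10}$.
\end{theorem}

\begin{proof}
Put $p=1/n$, $K=\lfloor n/2\rfloor+1$, $\beta=10^{-8}$ and $\ell=W(\pi_n)-\sum_jG_j\ge0$. Call a player active if her value is positive. For a set $J$ of at most $K$ players, define a law $\mu_J$ as follows. With probability $1-\beta$ the profile is drawn from $\pi_n$. With probability $\beta$ the round is \emph{exclusive}: each member of $J$ is active with probability $p$, these events are disjoint, and an active member has a uniform value. The players outside $J$ are standard. For $j\in J$, the laws $\mu_J$ and $\mu_{J\setminus j}$ agree on $\theta_{-j}$.

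We check the hypothesis of Lemma~\ref{l:pit}(b) for this pair of laws, using $(|J|-1)p\le1/2$. Condition on $\theta_{-j}$.
\begin{itemize}
\item If no other member of $J$ is active, the round is exclusive with probability at most $\beta$. In that case $j$ is active with probability $p/(1-(|J|-1)p)\in[p,2p]$.
\item If exactly one other member is active, the round is exclusive with probability at most $2\beta$. In that case $j$ is not active.
\item If two or more are active, the round is not exclusive.
\end{itemize}
So $j$ is active with conditional probability $p(1+\chi)$, where $|\chi|\le2\beta$. The lemma applies with $\Delta=\chi\,(1-v)$ and $\eta=2\beta$.

Every standard player obtains at least $G_j$. By the first bound of Lemma~\ref{l:pit}(b), a member of $J$ obtains at least $G_j-2\beta p$ under $\mu_J$. Since $W(\mu_J)\le W(\pi_n)+\beta$,
\begin{equation}\label{e:lossJ}
\ell(\mu_J)\le\ell+3\beta\qquad\text{whenever }|J|\le K .
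\end{equation}

Next we compute the first best. With $x=(1-v)/n$, we have $W(\mu_J)=W(\pi_n)+\beta H_{|J|}$, where
\[
H_i=\int_0^1\big[(1-x)^n-(1-ix)(1-x)^{n-i}\big]dv,\qquad
H_i-H_{i-1}=(i-1)\int_0^1x^2(1-x)^{n-i}\,dv .
\]
Let $D=H_K-H_{K-1}$. The last integral increases with $i$ and $H_0=0$, so $H_K\le KD/2$. Also $(1-x)^{n-K}\ge1/2$ and $K(K-1)\ge n^2/6$. Therefore
\begin{equation}\label{e:gap}
KD-H_K\ge\frac{KD}2\ge\frac{K(K-1)}{12n^2}\ge\frac1{72}.
\end{equation}

For $|J|=K$, apply the second bound of Lemma~\ref{l:pit}(b) to each $j\in J$, and add the guarantees of the other players:
\[
W(\pi_n)+\beta H_K\ \ge\ \sum_jG_j+\beta KD-2\beta\sum_{j\in J}\mathrm{err}_j(\mu_{J\setminus j})-4\beta^2 .
\]
Average over all such $J$. The average of the last sum is $K/(n-K+1)\le2$ times the average of $\sum_{j\notin J'}\mathrm{err}_j(\mu_{J'})$ over the sets $J'$ of size $K-1$. By Lemma~\ref{l:pit}(a) and~\eqref{e:lossJ}, it is at most $8\sqrt{\ell+3\beta}$. With~\eqref{e:gap} we obtain
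\[
\beta/72\le\ell+16\beta\sqrt{\ell+3\beta}+4\beta^2 .
\]
The left side exceeds $1.38\cdot10^{-10}$. If $\ell<10^{-10}$, the right side is below $1.3\cdot10^{-10}$. Hence $\ell\ge10^{-10}$.
\end{proof}

The prior $\pi_n$ is $n$-thick, so for $r\ge n^3$ \spl loses only $O(n^{-1/22}\ln n)$ on it. The constant loss in Theorem~\ref{t:protect} is therefore the price of protection. In a serial dictatorship with quotas, as used in~\cite{hpz}, the expected utility of a player does not depend on the other reports. Thus, for large $n$, \spl does better on $\pi_n$ than every mixture of such mechanisms by a constant.

\section*{Discussion}

In a thick market, linking gives the incentive guarantee of VCG, in expectation over lotteries, and almost all of its welfare. This holds with correlated players and with separate values for goods and bundles, two extensions proposed in~\cite{fedor}. No perfect test is needed. The mechanism checks polynomially many averages, and it uses only three numbers and two labels per player from the prior. What must be given up is the independence of an honest player's utility from the behavior of the others.

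The result has limitations. All rounds are reported in advance, so we make no claim about the round-by-round game of~\cite{fedor}. Goods may remain unassigned, and fairness is guaranteed only under honest reporting. The error is additive and is small only when $M$ is large compared with $b$, $k$ and $\ln n$. We have not optimized the constants, and they are far too large for a meaningful simulation.

Three questions remain open. For one good and i.i.d.\ players, the worst-case loss lies between $4^{-n}/(324n)$ and $O(n^{-1/22}\ln n)$, and we do not know its order. We do not know the best constant in Theorem~\ref{t:protect}. Finally, the reward for yielding is a lottery, and we do not know whether a deterministic mechanism can do as well.

\section*{Algorithms}

\noindent\textbf{Algorithm 1.} \spl.
\begin{enumerate}
\item From the prior, compute $A_j$, $U_j$ and $S_j$, and find the specialists and the admitted players.
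\item Receive $r$ types from each player and draw the tie-breaking numbers.
\item Clear each admitted player $i$ for whom the other reports satisfy~\eqref{e:t1} and~\eqref{e:t2}.
\item For each cleared player, select a plan of greatest worth subject to~\eqref{e:budget} and~\eqref{e:cap}. For a specialist, include the plans that yield to one other player.
\item In each round, draw an outcome whose marginals are $\gamma$ times the selected shares.
\end{enumerate}

\end{document}
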